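\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Vc}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\Gc}{G_{\rm c}}
\newcommand{\Qc}{Q_{\rm c}}
\newcommand{\Qm}{Q_{\rm m}}
\newcommand{\etaP}{\eta_{\rm P}}
\newcommand{\HP}{\mathcal H_{\rm P}}
\newcommand{\CEP}{{\rm CE}_{\rm P}}
\newcommand{\CEsb}{{\rm CE}^{\rm sb}}

\begin{document}

\title{Tacit Collusion under Optimal Incentives\\ for Renewable Investments}
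\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Aïd, Kemper and Touzi, a regulator contracts with a conventional and a renewable producer, who control the drift and the volatility of their output. Her second-best contract pays each firm partly on its rival's output, and it is evaluated at an equilibrium that is stated to be unique. We ask whether the firms can collude under this contract, without side payments and without observing each other's investments. We assume a positive congestion cost and bounded path-dependent strategies. We show that a linear contract has a unique equilibrium outcome if and only if each cross-payment equals the marginal congestion damage suffered by its recipient. The second-best contract never satisfies this condition. Under an explicit upper bound on congestion, it has at every horizon a subgame perfect equilibrium that both firms strictly prefer, at the regulator's expense. At long horizons without depreciation, collusion can cost her a fixed fraction of her value. If in addition the firms are equally risk averse, they can approach the joint rent of a binding cartel, and she then loses asymptotically at least twice that rent. Finally, an exit clause triggered by a firm's exactly observed variance makes the second-best outcome the only equilibrium outcome, at no cost.
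\end{abstract}

\noindent\textit{JEL classification:} C73, D86, L41, Q28.

\noindent\textit{Keywords:} Principal-Agent Problem, Volatility Control, Tacit Collusion, Unique Implementation, Cross-Subsidies, Renewable Energy.

\section{Introduction}

A regulator who wants more renewable capacity and less intermittency has to reward two efforts that she cannot monitor: investment, and the smoothing of production. With several producers, the rewards also define a game between them. The value of a scheme then depends on which equilibrium is played.

\citet{AKT}, henceforth AKT, solve such a problem for a conventional and a renewable producer whose investments congest a common resource. Their second-best contract contains cross-payments, which index each firm's revenue on its rival's output. They compute the firms' response from the instantaneous game between the two Hamiltonians. This game has exactly one equilibrium, and they state that the dynamic game has exactly one as well.

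Cross-payments, however, give each firm a means of helping or harming the other. We therefore ask whether the producers can use the regulator's contract to run a cartel. There are good reasons to expect that they cannot. The horizon is finite, investments are hidden behind Brownian noise, and there are no side payments. Indeed, we check that the equilibrium outcome is unique when the volatilities are frozen.

With volatility control the answer changes. Throughout, congestion is positive and strategies are bounded functions of the past of production. We first show that a linear contract, that is, a contract of AKT with deterministic payment rates, has a unique equilibrium outcome exactly when its cross-payments compensate marginal congestion damage and do nothing more. The second-best contract is never of this kind, so the uniqueness statement fails for it.

Our main finding is that the firms can collude on their \emph{hidden} investments. If congestion is below an explicit bound, which holds in the calibration of AKT, then at every horizon some subgame perfect equilibrium is strictly better for both firms and strictly worse for the regulator. Without depreciation, as the horizon $T$ grows, the rents of the firms can be of order $T^3$, the order of the whole surplus. Equally risk-averse firms can approach the largest joint rent that a binding agreement on efforts would give them. The regulator then loses asymptotically at least twice that amount.

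The mechanism is as follows. A firm's variance can be read from its production path, so its rival can force it to waste money on excessive smoothing. This waste serves as a fine, payable near maturity. By making the fine depend on past production, the firms write a second incentive scheme on top of the regulator's.

The regulator can use the same observability. Suppose that a firm's cross-payment falls back to pure compensation once its own variance leaves the recommended level. The clause is never used in the second-best outcome, and with exact observation it removes all other equilibrium outcomes.

\medskip

The contracts considered here come from \citet{CPT} and, in the energy sector, from \citet{APT}. Their optimality for a single agent is revisited by \citet{CH} and \citet{CHPT}, who use the observability of quadratic variation to let the \emph{principal} dictate the variance. Here the agents use it against each other. \citet{EP} treat several agents with drift control, and \citet{Hubert} treats hierarchies with volatility control. For games with drift control and bounded data, \citet{QZ} prove that all equilibrium values are generated by equilibria of the Hamiltonians. Our results show that this principle does not carry over to the game of AKT.

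Several ideas are borrowed from repeated games. \citet{SS} and \citet{BM} show that immediate reaction in continuous time defeats backward induction. The use of a worst equilibrium as a punishment is due to \citet{Abreu}, and the use of a final phase to support earlier cooperation to \citet{BK}. Moving continuation values tangentially to a smooth set is the method of \citet{FLM}, carried to continuous time by \citet{Sannikov} and \citet{BF}. The closest finite-horizon folk theorem with hidden actions is that of \citet{HR}, in discrete time, which starts from a stage game with several equilibrium payoffs. Our instantaneous game has only one. In contract theory, unwanted equilibria appear in \citet{Mookherjee}, and \citet{Ma} removes them by message games, in the spirit of our exit clause. Collusion between agents is studied by \citet{HM} with enforceable side contracts, and by \citet{CY} with mutually observed efforts and an infinite horizon. We know of no earlier study of tacit collusion under contracts with volatility incentives.

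Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} states the results. Section~\ref{sec:linear} analyses the game under any linear contract, and Section~\ref{sec:sb} under the second-best one. Section~\ref{sec:num} gives orders of magnitude and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{The regulated duopoly}\label{sec:model}

Firm $1$ is the conventional producer and firm $2$ the renewable one. The letters $i,j$ always denote the two different firms, while $n$ ranges over $\{1,2\}$.

\subsection{Controlled dynamics and strategies}

Let $X$ be the canonical process on the space $\Omega$ of continuous paths $[0,T]\to\R^2$ with given initial point $X_0$, and let $(\Fc_t)$ be its raw filtration. Firm $i$ chooses an investment rate $a^i\in\R$ and a volatility vector $b^i\in\mathbb B_i:=(0,\sigma_{i1}]\times(0,\sigma_{i2}]$. A \emph{strategy} is a progressively measurable map $\nu^i=(a^i,b^i)$ on $[0,T]\times\Omega$ with values in a compact subset of $\R\times\mathbb B_i$. This subset may depend on the strategy.

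An \emph{outcome} of the profile $\nu=(\nu^1,\nu^2)$ is a probability measure under which
\begin{equation}\label{eq:X}
\dd X^i_t=(a^i_t-\delta_iX^i_t)\dd t+\dd M^i_t,\qquad
\dd\langle M^i\rangle_t=u^i_t\,\dd t,\qquad u^i:=|b^i|^2,
\end{equation}
where $M^1,M^2$ are orthogonal continuous martingales and $\delta_i\ge0$. For an outcome \emph{from the history} $(t,\omega)$, we require $X=\omega$ on $[0,t]$ and \eqref{eq:X} on $[t,T]$.

A strategy is \emph{simple} if there is a finite time grid such that, on each cell $(t',t'']$, the volatility $b^i$ is a Borel function of time and of the path up to $t'$. The investment is not restricted. A simple profile has exactly one outcome from each history. Indeed, for $a=0$ the law is conditionally Gaussian on each cell, and Girsanov's theorem gives the general case.

Variances are public. Let $\hat u^i_t$ be the upper limit, as $N\to\infty$, of $N$ times the quadratic variation of $X^i$ over $[t-1/N,t]$, itself defined as an upper limit along dyadic partitions. Under any outcome, from any history, $\hat u^i=u^i$ at almost all later times, almost surely.

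\subsection{Costs, objectives and equilibria}

The costs of firm $i$ are
\[
g_i(a)=l_ia_i+\tfrac12q_ia_i^2+\tfrac12\eps a_1a_2,\qquad
\phi_i(b)=\sum_n\Phi_{in}\big(b_n^{-2}-\sigma_{in}^{-2}\big).
\]
All these parameters are positive, including the congestion parameter $\eps$, and $\Qm:=q_1q_2-\eps^2>0$. We write
\[
G:=\begin{pmatrix}q_1&\eps\\ \eps&q_2\end{pmatrix},\quad
\Gc:=\begin{pmatrix}q_1&\eps/2\\ \eps/2&q_2\end{pmatrix},\quad
\Qc:=\det\Gc,\quad g(a):=g_1(a)+g_2(a)=l\cdot a+\tfrac12a\cdot Ga .
\]
Given terminal payments $\xi_1,\xi_2$, the payoffs of the firms and of the regulator are
\begin{align*}
\Pi_i&=\xi_i+\int_0^T\big(pX^i_t-g_i(a_t)-\phi_i(b^i_t)\big)\dd t,\\
\Pi_{\rm P}&=-\xi_1-\xi_2+\sum_n\int_0^T(k_n-p)X^n_t\,\dd t-\frac h2\langle X^1+X^2\rangle_T,
\end{align*}
with $p\in\R$, $k_1<0<k_2$ and $h>0$. Utilities are exponential, with risk aversions $\eta_1,\eta_2,\etaP>0$. We use the certainty equivalents ${\rm CE}_i:=-\eta_i^{-1}\log\E[e^{-\eta_i\Pi_i}]$ and, likewise, $\CEP$. The \emph{rent} of firm $i$ is ${\rm CE}_i-R_i$, where $R_i$ is its reservation level.

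\begin{Definition}\label{def:eq}
A profile $\nu$ with an outcome $\P$ is an \emph{equilibrium} if, for $i=1,2$:
\begin{enumerate}[\upshape(a)]
\item no outcome of a profile that differs from $\nu$ only in $\nu^i$ gives firm $i$ a larger certainty equivalent;
\item if firm $i$ switches to a deterministic volatility schedule on $(t,T]\times A$, with $A\in\Fc_t$, the new profile has an outcome that agrees with $\P$ on $\Fc_t$ and on $A^c$.
\end{enumerate}
A \emph{perfect equilibrium} is a simple profile that satisfies {\upshape(a)} from every history, for the payoffs accruing after that history.
\end{Definition}

As in AKT, a deviating firm takes its rival's effort process as given. A change of volatility produces a singular measure, so this process has to be specified on all paths. Condition (b) only excludes strategies against which a deviation would have no outcome. It holds for every simple profile.

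\subsection{Linear contracts and the second-best contract}

For $m>0$, let $F_i(m):=\min_{b\in\mathbb B_i}\{\frac m2|b|^2+\phi_i(b)\}$. The minimiser $\beta_i(m)$ has coordinates $(2\Phi_{in}/m)^{1/4}\wedge\sigma_{in}$.

A \emph{linear contract} is given by continuous deterministic payment rates $z_i=(z_{i1},z_{i2})$ and variance prices $m_i>0$, denoted $-\gamma_i$ by AKT. The equilibrium of the Hamiltonians is
\[
a^*:=\Gc^{-1}(y-l),\quad y:=(z_{11},z_{22}),\qquad b^*_i:=\beta_i(m_i),\qquad u_i^*:=|b_i^*|^2 .
\]
With $\dd\bar X^n:=\dd X^n-(a^*_n-\delta_nX^n)\dd t$, the payments are
\begin{equation}\label{eq:xi}
\xi_i=R_i+\int_0^T\!\Big[z_i\cdot\dd\bar X+\frac{\eta_i}2\sum_nz_{in}^2\,\dd\langle X^n\rangle-\frac{m_i}2\,\dd\langle X^i\rangle
+\big(g_i(a^*)+F_i(m_i)-pX^i\big)\dd t\Big],
\end{equation}
where the integrals are defined pathwise \citep{Karandikar}. An equilibrium has the \emph{recommended outcome} if $\nu=(a^*,b^*)$ holds $\dd t\otimes\P$-a.e.

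Let $w_n(t):=k_n\int_0^{T-t}e^{-\delta_nr}\dd r$. The \emph{second-best contract} of AKT (their Section 5.2) is the linear contract that maximises at each date, over $(z,b)$,
\begin{equation}\label{eq:HP}
\begin{gathered}
\HP(w,z,b):=w\cdot a-g(a)-\sum_n\Big(\phi_n(b_n)+\frac{m_n}2|b_n|^2\Big),\qquad a=\Gc^{-1}(y-l),\\
m_n=h+\eta_1z_{1n}^2+\eta_2z_{2n}^2+\etaP(w_n-z_{1n}-z_{2n})^2 .
\end{gathered}
\end{equation}
Proposition~\ref{prop:rates} shows that it is well defined. Its recommended outcome gives the regulator
\[
\CEsb:=w(0)\cdot X_0-R_1-R_2+\int_0^T\max_{z,b}\HP(w(t),z,b)\,\dd t .
\]

\section{Main results}\label{sec:main}

One more unit of investment by firm $j$ brings firm $i$ the cross-payment $z_{ij}$ and the congestion damage $\frac\eps2a_i^*$. We define the \emph{net exposure} $\theta_i$, and the associated threat, by
\[
\theta_i:=z_{ij}-\frac\eps2a_i^*,\qquad \kappa_i:=\frac{2q_i\theta_i^2}{\eps^2},\qquad K_i(t):=\int_t^T\kappa_i(r)\,\dd r .
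\]
A linear contract is \emph{compensatory} if $\theta_1\equiv\theta_2\equiv0$.

\begin{Theorem}[Uniqueness criterion]\label{thm:crit}
Fix a linear contract.
\begin{enumerate}[\upshape(i)]
\item If the volatilities are frozen at $b^*$ and the firms choose only their investments, every Nash equilibrium has the recommended outcome.
\item With volatility control, every equilibrium gives firm $i$ a rent of at least $-K_i(0)$. Every point of $[-K_1(0),0]\times[-K_2(0),0]$ is the pair of rents of a perfect equilibrium.
\item With volatility control, all equilibria have the recommended outcome if and only if the contract is compensatory.
\item The second-best contract is never compensatory.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof}: See Section~\ref{ssec:linres} for (i)--(iii) and Proposition~\ref{prop:rates} for (iv).

\medskip

The equilibria in (ii) benefit neither firm, so one might hope that they will be ignored. The next result shows that the recommended outcome is itself dominated from the firms' point of view.

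\begin{Theorem}[Collusion at every horizon]\label{thm:any}
Assume that
\begin{equation}\label{eq:small}
\eps\le\min\{q_1l_2/l_1,\ q_2l_1/l_2\}.
\end{equation}
For every $T>0$, the second-best contract has a perfect equilibrium whose rents $Y^1_0,Y^2_0$ are both strictly positive, and in which $\CEP\le\CEsb-Y^1_0-Y^2_0$.
\end{Theorem}

\noindent{\bf Proof}: See Appendix~\ref{app:any}.

\medskip

This theorem does not say how large the rents can be. We can measure them at long horizons. Let $\bar a:=G^{-1}k$, so that $\bar a_1<0<\bar a_2$, and define
\begin{gather*}
\bar\theta_i:=-\frac{\eta_i}{\eta_i+\etaP}\,\frac\eps2\,\bar a_i,\qquad
\bar\kappa_i:=\frac{2q_i\bar\theta_i^2}{\eps^2},\qquad
\bar f_i(A):=\bar\theta_iA_j-\frac{q_i}2A_i^2-\frac\eps2A_1A_2,\\
\Vc:=\overline{\rm conv}\,\bar f(\R^2)\cap\{v:\ v_1\ge-\bar\kappa_1,\ v_2\ge-\bar\kappa_2\},\\
\Sigma:=\tfrac12k\cdot G^{-1}k,\qquad
\Gamma:=\tfrac12\bar\vartheta\cdot G^{-1}\bar\vartheta=\max(\bar f_1+\bar f_2),\qquad \bar\vartheta:=(\bar\theta_2,\bar\theta_1).
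\end{gather*}

\begin{Theorem}[Collusion at long horizons]\label{thm:long}
Assume $\delta_1=\delta_2=0$. Consider the second-best contract as $T\to\infty$, with all other parameters fixed. Then $\CEsb=\frac{T^3}3\Sigma+O(T^2)$, and the following hold.
\begin{enumerate}[\upshape(i)]
\item For every interior point $v$ of $\Vc$ and all large $T$, some perfect equilibrium has rents exactly $\frac{T^3}3v$. There are such points with $v_1,v_2>0$.
\item For any outcome of any profile, write the sum of the rents as $\frac{T^3}3\bar v$. Then $\bar v\le\Gamma+O(1/T)$. If $0\le\bar v\le\Gamma$, then
\[
\CEP\le\frac{T^3}3\Big[\Sigma-\bar v-\big(\sqrt\Gamma-\sqrt{\Gamma-\bar v}\,\big)^2\Big]+O(T^{5/2}).
\]
The error terms are uniform in the outcome.
\item If $\eta_1=\eta_2$, the supremum of $v_1+v_2$ over the interior of $\Vc$ is $\Gamma$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof}: See Appendix~\ref{app:long}.

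\medskip

So equally risk-averse firms need no binding agreement to approach the largest joint rent, although one of them may have a negative rent at that point. The regulator then loses, in the limit, at least the fraction $2\Gamma/\Sigma$ of her value. For comparison, taking $z=w$ in the single-firm problem of AKT already gives her $\frac{T^3}3\Sigma+O(T^2)$. For each $v$ in (i) with $v_1+v_2>0$, the colluding duopoly is therefore worse for her than a single firm, by an amount of order $T^3$.

\medskip

We turn to the remedy. Given a linear contract and a tolerance $\lambda\ge0$, let
\[
\tau_i:=\inf\Big\{t:\ \int_0^t|\hat u^i_r-u^*_i(r)|\,\dd r>\lambda\Big\}.
\]
The contract \emph{with exit clause} is obtained from \eqref{eq:xi} by replacing $z_{ij}$ with $\frac\eps2a^*_i$ after $\tau_i$.

\begin{Theorem}[Exit clause]\label{thm:exit}
Add the exit clause to any linear contract.
\begin{enumerate}[\upshape(i)]
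\item The profile $(a^*,b^*)$ remains an equilibrium, with the same payments.
\item For every compact set $\mathbb K$ of action profiles there is a constant $C$, independent of $\lambda$, such that every equilibrium with values in $\mathbb K$ satisfies
\[
\E\int_0^T|a_t-a^*(t)|^2\dd t\le C\lambda^2,\qquad \E\int_0^T|b_t-b^*(t)|^2\dd t\le C\lambda .
\]
\item If $\lambda=0$, every equilibrium has the recommended outcome. In particular, the second-best contract with this clause gives the regulator $\CEsb$ in every equilibrium.
\end{enumerate}
\end{Theorem}

\noindent{\bf Proof}: See Section~\ref{ssec:linres}.

\medskip

AKT note that firms may object to being paid on a rival's output. Theorem~\ref{thm:crit}(ii) gives them a reason to object, and Theorem~\ref{thm:exit} shows that the regulator gains from offering them a way out.

\begin{Remark}\label{rem:limits}{\rm
(i) Our perfect equilibria use immediate reactions to the rival's variance. The outcomes in Theorems~\ref{thm:any} and~\ref{thm:long}(i) remain equilibrium outcomes when punishments start after a small enough positive delay (Appendix~\ref{app:agree}). We do not claim that the delayed threats are credible.

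(ii) Theorem~\ref{thm:exit}(iii) uses the fact that for $\lambda=0$ the exit can be triggered at an arbitrarily small positive cost. Devices of this kind are criticised by \citet{Jackson}. For $\lambda>0$, part (ii) controls the efforts. It does not exclude that a firm exits, in which case the regulator loses the risk sharing provided by the cross-payment.

(iii) Theorem~\ref{thm:long} uses the absence of a floor on volatility that is uniform in $T$.}
\end{Remark}

\section{Solution of the game under a linear contract}\label{sec:linear}

\subsection{The Contract}

Write $\alpha:=a-a^*$, so that $\dd\bar X=\alpha\,\dd t+\dd M$, and $|Z|^2_u:=\sum_nZ_n^2u^n$. Expanding $g_i$ around $a^*$ in \eqref{eq:xi} gives, under any outcome,
\begin{gather}
\Pi_i=R_i+\int_0^Tz_i\cdot\dd M+\frac{\eta_i}2\int_0^T|z_i|_u^2\,\dd t+\int_0^T\big(f_i(\alpha)-r_i(b^i)\big)\dd t,\label{eq:payoff}\\
f_i(\alpha):=\theta_i\alpha_j-\frac{q_i}2\alpha_i^2-\frac\eps2\alpha_1\alpha_2,\qquad
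r_i(b):=\frac{m_i}2|b|^2+\phi_i(b)-F_i(m_i).\nonumber
\end{gather}
We omit the time argument of $f_i$ and $r_i$. By convexity of $\phi_i$, we have $r_i(b)\ge\frac{m_i}2|b-b^*_i|^2$. The identity also holds with the exit clause, with the modified $z_{ij}$ and with $\theta_i=0$ after $\tau_i$.

For bounded $Z$, the variable $\int Z\cdot\dd M+\frac{\eta_i}2\int|Z|^2_u\dd t$ has certainty equivalent zero. Hence a pathwise bound on $\int(f_i-r_i)\dd t$ is a bound on the rent. Moreover,
\begin{equation}\label{eq:minmax}
\max_{\alpha_i}f_i(\alpha)=\theta_i\alpha_j+\frac{\eps^2}{8q_i}\alpha_j^2\ \ge\ -\kappa_i .
\end{equation}
The maximum is attained at the \emph{best reply} $\alpha_i=-\eps\alpha_j/(2q_i)$. The inequality is an equality at the \emph{punishing rate} $\alpha_j=-4q_i\theta_i/\eps^2$.

Given an outcome, the \emph{continuation rent} $Y^i_t$ is the $\Fc_t$-conditional certainty equivalent of the three integrals in \eqref{eq:payoff}, taken over $[t,T]$.

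\subsection{The Results}\label{ssec:linres}

The first result says that cooperation unravels when no firm can be pushed below its reservation level.

\begin{Proposition}[Unravelling]\label{prop:unravel}
Consider a linear contract, with or without exit clause. Let $\nu$ be a profile with values in a compact set $\mathbb K$, with an outcome at which no firm gains by changing only its investment. Let $\mathcal R:=\E\int_0^T(r_1+r_2)\dd t$.
\begin{enumerate}[\upshape(i)]
\item If $\mathcal R=0$, then $\alpha=0$ a.e.
\item If $Y^i_t\ge-c$ a.s.\ for all $i,t$ and some $c\ge0$, then $\mathcal R\le Cc$ and $\E\int_0^T|\alpha|^2\dd t\le Cc^2$. The constant $C$ depends only on $\mathbb K$, the model and the rates $z,m$.
\end{enumerate}
\end{Proposition}

\noindent{\bf Proof}: See Appendix~\ref{app:unravel}.

\medskip

We now construct the fines. The map $m\mapsto r_i(\beta_i(m))$ is continuous, vanishes at $m_i(t)$, and tends to infinity with $m$, uniformly in $t$. Let $m_i^\dagger(t)$ be the smallest $m\ge m_i(t)$ at which it equals $\kappa_i(t)$, and put $b_i^\dagger:=\beta_i(m_i^\dagger)$. The function $m_i^\dagger$ is bounded and lower semicontinuous, so $b_i^\dagger$ is an admissible schedule.

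For Borel sets $I_1,I_2\subset[0,T]$, the \emph{wasteful profile} is the following. Firm $i$ uses $b_i^\dagger$ on $I_i$ and $b^*_i$ elsewhere. Firm $j$ plays $\alpha_j=0$ when $\hat u^i_t$ equals the variance thus prescribed, and the punishing rate at all other times.

\begin{Proposition}[Enforced waste]\label{prop:waste}
If firm $j$ follows a wasteful profile, then $f_i-r_i\le-\kappa_i\mathbf 1_{I_i}$ a.e., whatever firm $i$ does. Equality holds if firm $i$ follows it too. Hence every wasteful profile is a perfect equilibrium, with rents $-\int_{I_i}\kappa_i\,\dd t$.
\end{Proposition}

\begin{proof}
When $u^i$ differs from its prescription, \eqref{eq:minmax} gives $f_i\le-\kappa_i$, and $r_i\ge0$. When it equals its prescription, $\alpha_j=0$ and so $f_i\le0$. Also, $\beta_i(m)$ minimises $\phi_i$ among vectors of the same norm, so in this case $r_i\ge\kappa_i\mathbf 1_{I_i}$. The rest follows from \eqref{eq:payoff}, applied from any history.
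\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(i)--(iii)]
Part (i) is Proposition~\ref{prop:unravel}(i).

For (ii), take an equilibrium, a date $t$, and $A:=\{Y^i_t<-K_i(t)\}$. On $(t,T]\times A$, let firm $i$ switch to $b^*_i$ and to the best reply. By Definition~\ref{def:eq}(b) and Girsanov's theorem, this deviation has an outcome that agrees with $\P$ on $\Fc_t$ and on $A^c$. By \eqref{eq:minmax}, its continuation rent on $A$ is at least $-K_i(t)$. It is therefore profitable unless $\P(A)=0$. So $Y^i_t\ge-K_i(t)$ a.s. The rectangle of rents is obtained from Proposition~\ref{prop:waste}.

If the contract is compensatory, then $Y^i\ge0$, and Proposition~\ref{prop:unravel}(ii) with $c=0$ gives the recommended outcome. Otherwise the rectangle contains a nonzero point. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
If $\alpha_j=0$, then $f_i-r_i\le0$ whatever the value of $\theta_i$. Under $(a^*,b^*)$ equality holds and the clause is not triggered. This proves (i).

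Take an equilibrium and $\lambda'>\lambda$, and put $\Delta:=4\lambda'/(3\min u^*_i)$. From time $t$ on, firm $i$ can play the best reply, with volatility $b^*_i/2$ until $t+\Delta$ and $b_i^*$ afterwards. Until $t+\Delta$ we have $f_i-r_i\ge-C_0$, where $C_0:=\max_t\{\kappa_i+r_i(b_i^*/2)\}$. After $t+\Delta$ the clause is in force, and \eqref{eq:minmax} gives $f_i-r_i\ge0$. As in the preceding proof, $Y^i_t\ge-C_0\Delta$. Letting $\lambda'\downarrow\lambda$ and applying Proposition~\ref{prop:unravel}(ii) gives (ii), and (iii) follows.
\end{proof}

The next result turns fines into incentives for investment. For a $2\times2$ matrix $\zeta$ with rows $\zeta^i$, put
\[
\hat\alpha:=\Gc^{-1}(\zeta^{11},\zeta^{22}),\qquad
\psi_i:=\frac{\eta_i}2\big(|z_i+\zeta^i|^2_{u^*}-|z_i|^2_{u^*}\big).
\]

\begin{Proposition}[Self-enforcing agreements]\label{prop:agree}
Fix a linear contract and $t_0<T$, and let $\tau:=t_0\wedge\inf\{t:\int_0^t\mathbf 1_{\{\hat u_r\ne u^*(r)\}}\dd r>0\}$. Let $Y$ and $\zeta$ be bounded progressively measurable maps on $[0,t_0]\times\Omega$, with $Y$ continuous in time. Assume that:
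\begin{enumerate}[\upshape(a)]
\item on every path, $Y^i_{t_0}\le0$ and $Y^i_t\ge-K_i(t)+c_0$, for a constant $c_0>0$;
\item under every outcome of every profile, from every history with $t\le\tau$,
\begin{equation}\label{eq:Y}
\dd Y^i=\zeta^i\cdot(\dd\bar X-\hat\alpha\,\dd t)+\big(\psi_i-f_i(\hat\alpha)\big)\dd t\quad\text{on }[t,\tau].
\end{equation}
\end{enumerate}
Then there is a perfect equilibrium with rents $Y_0$. With $Z_i:=z_i+\zeta^i\mathbf 1_{[0,t_0]}$, its outcome satisfies
\begin{equation}\label{eq:onpath}
a=\Gc^{-1}\big((Z_{11},Z_{22})-l\big),\qquad
\Pi_i=R_i+Y^i_0+\int_0^TZ_i\cdot\dd M+\frac{\eta_i}2\int_0^T|Z_i|^2_u\,\dd t .
\end{equation}
\end{Proposition}

\noindent{\bf Proof}: See Appendix~\ref{app:agree}.

\section{Solution of the game under the second-best contract}\label{sec:sb}

\subsection{The Contract}

Put $\pi_i:=\etaP/(\etaP+\eta_i)$ and $\mu_j:=u_j^*(\eta_jz_{jj}-\eta_iz_{ij})$.

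\begin{Proposition}[Second-best rates]\label{prop:rates}
The maximiser of \eqref{eq:HP} is unique and continuous in $w$. The vector $\mu$ is bounded uniformly in $w$, and
\begin{gather}
z_{ij}=\pi_i(w_j-y_j),\qquad w-l-Ga^*=\Gc\mu,\label{eq:foc}\\
\theta_i=\pi_i(\Gc\mu)_j-(1-\pi_i)\frac\eps2a_i^*=(\Gc\mu)_j-(1-\pi_i)(w_j-y_j).\label{eq:theta}
\end{gather}
Moreover $\theta(T)\ne0$. Under \eqref{eq:small}, both coordinates of $y(T)$, of $\mu(T)$ and of $\theta(T)$ are positive.
\end{Proposition}

\begin{proof}
The rate $z_{ij}$ enters only $m_j$. Minimising $m_j$ gives its value, and then
\begin{equation}\label{eq:m}
m_j=h+\eta_jy_j^2+\eta_i\pi_i(w_j-y_j)^2 .
\end{equation}
It remains to maximise $w\cdot a-g(a)-\sum_jF_j(m_j)$ over $a$, with $y=l+\Gc a$. For $x>0$,
\begin{equation}\label{eq:huber}
\frac{\dd}{\dd x}F_j(x^2)=x\,|\beta_j(x^2)|^2=\sum_n\min\big\{\sqrt{2\Phi_{jn}},\ \sigma_{jn}^2x\big\},
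\end{equation}
which is positive, nondecreasing and bounded. The map $y_j\mapsto\sqrt{m_j}$ is convex and Lipschitz, uniformly in $w$. So $F_j(m_j)$ is convex in $y_j$ with a bounded derivative, and this derivative is $\mu_j$. The objective is thus strongly concave. This gives existence, uniqueness, continuity and \eqref{eq:foc}. Since $w_j-y_j=(\Gc\mu)_j+\frac\eps2a_i^*$, we obtain \eqref{eq:theta}.

At $t=T$ we have $w=0$, and so $\mu_j=\varsigma_jy_j$ with $\varsigma_j>0$. By \eqref{eq:theta},
\[
\mu_1\theta_2+\mu_2\theta_1=\mu\cdot\Gc\mu+(1-\pi_2)\varsigma_1y_1^2+(1-\pi_1)\varsigma_2y_2^2 .
\]
If $\theta(T)=0$, then $y=\mu=0$. Then $a^*=0$ by \eqref{eq:theta}, and $l=y-\Gc a^*=0$, a contradiction.

Finally, eliminate $a^*$ from \eqref{eq:foc} at $t=T$:
\[
\big(\Gc^{-1}G\Gc^{-1}+{\rm diag}(\varsigma)\big)y=\Gc^{-1}(G-\Gc)\Gc^{-1}l .
\]
The matrix on the left is positive definite. After multiplication by $\Qc^2$, row $i$ reads
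\[
\big[q_j(q_1q_2-\tfrac34\eps^2)+\Qc^2\varsigma_i\big]y_i+\tfrac14\eps^3y_j=\tfrac\eps2d_i,\qquad
d_i:=q_j(q_il_j-\eps l_i)+\tfrac14\eps^2l_j .
\]
By Cramer's rule, $y_i$ has the sign of
\[
\big[q_i(q_1q_2-\tfrac34\eps^2)+\Qc^2\varsigma_j\big]d_i-\tfrac14\eps^3d_j=\Qc^2\big(q_il_j-\eps l_i+\varsigma_jd_i\big),
\]
which is positive under \eqref{eq:small}. Hence $\mu_i>0$, and $\theta_i>0$ by \eqref{eq:theta}.
\end{proof}

\subsection{The Results}

Integrating $w\cdot X$ by parts gives, under any outcome,
\begin{equation}\label{eq:total}
\Pi_{\rm P}+\Pi_1+\Pi_2=w(0)\cdot X_0+\int_0^Tw\cdot\dd M+\int_0^T\Big(w\cdot a-g(a)-\sum_n\big(\phi_n(b^n)+\tfrac h2u^n\big)\Big)\dd t .
\end{equation}

\begin{Proposition}[The regulator pays the rents]\label{prop:pays}
Under the second-best contract, the equilibrium of Proposition~\ref{prop:agree} satisfies $\CEP\le\CEsb-Y_0^1-Y_0^2$.
\end{Proposition}

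\begin{proof}
Let $Z_{\rm P}:=w-Z_1-Z_2$. Subtracting \eqref{eq:onpath} from \eqref{eq:total} gives
\[
\Pi_{\rm P}=w(0)\cdot X_0-\sum_n(R_n+Y^n_0)+\int_0^TZ_{\rm P}\cdot\dd M+\frac{\etaP}2\int_0^T|Z_{\rm P}|_u^2\,\dd t+\int_0^T\HP(w,Z,b)\,\dd t .
\]
Now bound $\HP$ by its maximum.
\end{proof}

To apply Proposition~\ref{prop:agree}, we must carry $Y$ from positive initial rents to nonpositive terminal ones. Take $\zeta^{in}=P_iL_n$ with $P,L\in\R^2$. Then
\begin{equation}\label{eq:B}
\zeta^i\cdot\hat\alpha+f_i(\hat\alpha)-\psi_i=\big(B(t)P\big)_i+\mathcal N_i(t,P),
\end{equation}
where $\mathcal N_i(t,\cdot)$ is a quadratic form with continuous coefficients and
\[
B_{ij}=\frac{q_i\theta_iL_j}{\Qc},\qquad B_{ii}=-\frac{\eps\theta_iL_i}{2\Qc}-\eta_i\sum_nu_n^*z_{in}L_n .
\]
The linear part can be made to rotate the vector of rents.

\begin{Proposition}[Rotation of rents]\label{prop:rot}
Under \eqref{eq:small}, there is $L\ne0$ such that $B(T)$ has no real eigenvalue.
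\end{Proposition}

\begin{proof}
Work at $t=T$. The numbers $D_i:=\mu_i+\eps\theta_i/(2\Qc)$ and $\Theta_i:=q_i\theta_i/\Qc$ are positive, and $B_{11}-B_{22}=L_2D_2-L_1D_1$. For $L:=(D_2,-D_1)$, the discriminant of $B$ is
\[
(B_{11}-B_{22})^2+4B_{12}B_{21}=-4D_1D_2(\Theta_1\Theta_2-D_1D_2).
\]
A direct expansion gives
\[
\Qc(\Theta_1\Theta_2-D_1D_2)=\big(\theta_1-\tfrac\eps2\mu_1\big)\big(\theta_2-\tfrac\eps2\mu_2\big)-q_1q_2\mu_1\mu_2 .
\]
This is positive, because \eqref{eq:theta} gives $\theta_i-\frac\eps2\mu_i=q_j\mu_j+(1-\pi_i)y_j>q_j\mu_j>0$.
\end{proof}

\section{Numerical Findings}\label{sec:num}

The reference case of AKT has $l=(100,200)$, $q=(1,2)$, $\eps=0.25$, $k=(-1,800)$, $\delta=0$ and $\eta_1=\eta_2=\etaP$. Condition \eqref{eq:small} reads $\eps\le1$, so Theorem~\ref{thm:any} applies at their ten-year horizon.

Table~\ref{tab} evaluates the limits of Theorem~\ref{thm:long}. With $S:=q_1\bar a_1^2+q_2\bar a_2^2$, equal risk aversions give
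\[
\frac\Gamma\Sigma=\frac{\eps^2}{16\,\Qm}\,\frac{S-2\eps\bar a_1\bar a_2}{S+2\eps\bar a_1\bar a_2},\qquad
\frac{\bar\kappa_1+\bar\kappa_2}\Sigma=\frac14\,\frac{S}{S+2\eps\bar a_1\bar a_2}.
\]

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
Congestion $\eps$ & $0.25$ & $0.5$ & $0.75$ & $1$\\
\midrule
Largest joint rent, $\Gamma/\Sigma$ & $0.23$ & $1.41$ & $6.3$ & $31.3$\\
Lower bound on the regulator's resulting loss, $2\Gamma/\Sigma$ & $0.46$ & $2.81$ & $12.6$ & $62.6$\\
Firms' joint loss in their worst equilibrium & $26.6$ & $32.2$ & $44.6$ & $75.1$
\end{tabular}
\caption{Limits as $T\to\infty$, in percent of $\CEsb$. They are not estimates for $T=10$.}
\label{tab}
\end{table}

At the reference congestion the gain from collusion is modest, but it rises steeply with $\eps$. The threats are large even when congestion is weak. The exposure $\bar\theta_i$ is of order $\eps$, so $\bar\kappa_i$ does not vanish with $\eps$. Finally, the joint rent is maximised at $A=G^{-1}\bar\vartheta$, for which $A_1<0<A_2$. The cartel thus closes more conventional capacity and builds more renewable capacity than the regulator wants.

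\section{Conclusion}\label{sec:concl}

Cross-payments that differ from the congestion damage give each producer a hold on the other. With volatility control and moderate congestion, this is enough to support collusion on hidden investments at any horizon. At long horizons without depreciation, the effect on the regulator is of leading order. An exit clause removes the hold without changing the payments in the intended outcome.

We have not determined the whole set of equilibrium rents at a fixed horizon. Nor do we know what the regulator can guarantee in every equilibrium when variances are measured with error.

\appendix

\section{Detailed proofs}

\subsection{Unravelling}\label{app:unravel}

We prove Proposition~\ref{prop:unravel}. Pass to the usual augmentation of the filtration and to càdlàg versions, which preserves the bound $Y^i\ge-c$. Constants depend only on $\mathbb K$, the model and the rates. By \eqref{eq:payoff}, $Y^i$ is bounded. So $U^i:=e^{-\eta_iY^i}$ lies between two positive constants, as does $u^n$. Put $W^i:=(1-U^i)/\eta_i$.

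With $\mathcal E$ the stochastic exponential, the process
\begin{equation}\label{eq:dens}
\E\big[e^{-\eta_i(\Pi_i-R_i)}\,\big|\,\Fc_t\big]=\mathcal E\Big(-\eta_i\int z_i\cdot\dd M\Big)_t\,e^{-\eta_i\int_0^t(f_i-r_i)}\,U^i_t
\end{equation}
is a martingale. Hence $W^i$ is a bounded semimartingale. Let $N^i$ be its local martingale part, and define $\zeta$ by $\dd\langle N^i,M^n\rangle=U^i\zeta^{in}u^n\dd t$. The product rule in \eqref{eq:dens} gives
\begin{equation}\label{eq:W}
\dd W^i=-U^i\Big(f_i-r_i-\eta_i\sum_nu^nz_{in}\zeta^{in}\Big)\dd t+\dd N^i,\qquad W^i_T=0 .
\end{equation}
By the Kunita--Watanabe decomposition, $\dd\langle N^i\rangle\ge(U^i)^2|\zeta^i|^2_u\,\dd t$.

\emph{Step 1: $\zeta^{ii}=(\Gc\alpha)_i$ a.e.} Let $d$ be a version of $\zeta^{ii}-(\Gc\alpha)_i$ that is progressive for the raw filtration. Let firm $i$ add the bounded process $\upsilon:=d/(q_i(1+|d|))$ to its investment. An outcome of this deviation is $\P':=\mathcal E(\int(\upsilon/u^i)\dd M^i)_T\,\P$. On each path, the cost rate of the firm rises by $(z_{ii}+(\Gc\alpha)_i)\upsilon+\frac{q_i}2\upsilon^2$.

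Let $\mathbb Q$ be the probability with $\P$-density proportional to $e^{-\eta_i\Pi_i}$. By \eqref{eq:dens}, the process $\tilde M:=M^i+\eta_i\int(z_{ii}+\zeta^{ii})u^i\dd t$ is a $\mathbb Q$-local martingale. With $\Pi_i'$ the new payoff,
\[
\frac{\E^{\P'}[e^{-\eta_i\Pi_i'}]}{\E^{\P}[e^{-\eta_i\Pi_i}]}
=\E^{\mathbb Q}\Big[\mathcal E\Big(\int\frac{\upsilon}{u^i}\,\dd\tilde M\Big)_T\exp\Big(\eta_i\int_0^T\big(\tfrac{q_i}2\upsilon^2-d\,\upsilon\big)\dd t\Big)\Big].
\]
The stochastic exponential has mean one, and $\frac{q_i}2\upsilon^2-d\,\upsilon<0$ wherever $d\ne0$. So the deviation is profitable unless $d=0$ a.e.

\emph{Step 2: an energy estimate.} Since $\alpha$ is bounded, Step 1 gives $|f_i|\le C|\alpha|\le C|\zeta|$. In case (ii) we have $W^i\ge-Cc$, and so $-W^iU^ir_i\le Cc\,r_i$. In case (i) this term vanishes, and we set $c=0$. Apply Itô's formula to $|W|^2$, localise, and use Young's inequality to get
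\[
\E|W_t|^2+C^{-1}\,\E\int_t^T|\zeta_r|^2\dd r\le C\,\E\int_t^T|W_r|^2\dd r+Cc\,\mathcal R .
\]
By Gronwall's lemma, $\E\int_0^T|\zeta|^2\dd t\le Cc\,\mathcal R$. This proves (i).

In case (ii), the drift in \eqref{eq:W} is now known to be integrable, so $N^i$ is a martingale. Taking expectations in \eqref{eq:W} gives
\[
\mathcal R\le Cc+C\,\E\int_0^T|\zeta|\,\dd t\le Cc+C\sqrt{c\,\mathcal R}.
\]
Hence $\mathcal R\le Cc$, and then $\E\int_0^T|\alpha|^2\dd t\le Cc^2$. \hfill$\Box$

\subsection{Self-enforcing agreements}\label{app:agree}

We prove Proposition~\ref{prop:agree}. Choose a grid containing $t_0$ such that each $\kappa_i$ has integral at most $c_0$ over each cell. Up to $\tau$, the firms play $(a^*+\hat\alpha,b^*)$. After $\tau$ they follow a wasteful profile, chosen as follows.
\begin{itemize}
\item If $\tau<t_0$, then $I_1=I_2=(\tau^+,T]$, where $\tau^+$ is the first grid point strictly after $\tau$.
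\item If $\tau=t_0$, then $I_i=(t_0,t_i^\dagger]$, where $t_i^\dagger$ is the first $t\ge t_0$ with $\int_{t_0}^{t}\kappa_i=-Y^i_{t_0}$.
\end{itemize}
By (a), this is well defined and $\int_{I_i}\kappa_i\ge-Y^i_\tau$, with equality in the second case. The profile is simple, because $\{\tau<t\}\in\Fc_t$.

From a history with $t>\tau$, a fixed wasteful profile is played, and Proposition~\ref{prop:waste} applies. Now take a history with $t\le\tau$, and any outcome in which firm $j$ conforms. Proposition~\ref{prop:waste} gives
\begin{equation}\label{eq:after}
\int_\tau^T(f_i-r_i)\dd r\le Y^i_\tau .
\end{equation}
On $[t,\tau]$ we have $u=u^*$ and $\alpha_j=\hat\alpha_j$. Since $(\Gc\hat\alpha)_i=\zeta^{ii}$,
\[
f_i(\alpha)=f_i(\hat\alpha)-\zeta^{ii}(\alpha_i-\hat\alpha_i)-\tfrac{q_i}2(\alpha_i-\hat\alpha_i)^2 .
\]
Combining this with \eqref{eq:Y}, \eqref{eq:after} and $r_i\ge0$ gives
\[
\int_t^T(f_i-r_i)\dd r\le Y^i_t+\int_t^\tau\big(\zeta^i\cdot\dd M+\psi_i\,\dd r\big).
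\]
By \eqref{eq:payoff}, the payoff after $t$ is thus at most $Y^i_t+\int_t^TZ\cdot\dd M+\frac{\eta_i}2\int_t^T|Z|^2_u\dd r$, with $Z=z_i+\zeta^i\mathbf 1_{[t,\tau]}$. This variable has certainty equivalent $Y^i_t$. If firm $i$ conforms too, then $\tau=t_0$ by induction over the cells, and all the inequalities are equalities. This proves perfection and \eqref{eq:onpath}. \hfill$\Box$

\medskip

\noindent\emph{Delayed punishments.} We justify Remark~\ref{rem:limits}(i). Prescribe on every path the play of the second case above, and set $Y^i_t:=-\int_t^T\kappa_i\mathbf 1_{I_i}$ for $t>t_0$. Let $\tau$ now be the time at which some variance starts to depart from its prescription, or $T$ if none does. The only reaction is that both firms play the punishing rate from $\tau+\Delta$ until $T$.

It suffices to check \eqref{eq:after}. By \eqref{eq:minmax}, $f_i+\kappa_i\le C$ whatever firm $i$ does. So the left side of \eqref{eq:after} is at most $C\Delta-K_i(\tau)$. If $\tau\le t_i^\dagger$, then $Y^i_\tau\ge c_0-K_i(\tau)$, and $\Delta\le c_0/C$ is enough. If $\tau>t_i^\dagger$, then $Y^i_\tau=0$ and $f_i-r_i\le0$ after $\tau$.

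\subsection{Collusion at every horizon}\label{app:any}

We prove Theorem~\ref{thm:any}. Fix $L$ as in Proposition~\ref{prop:rot}. By continuity, there are $t_1\in[0,T)$ and $c>0$ such that, on $[t_1,T]$, we have $\theta_1,\theta_2>0$ and $|\det(P,B(t)P)|\ge c|P|^2$ for all $P$. Put $\chi(t):=|L|^2_{u^*}>0$ and $S_t:=L\cdot(\bar X_t-\bar X_{t_1})$.

We look for $Y_t=V(t,S_t)$ and $\zeta^{in}_t=L_n\partial_xV_i(t,S_t)$. By Itô's formula and \eqref{eq:B}, equation \eqref{eq:Y} holds if
\begin{equation}\label{eq:pde}
\partial_tV+\tfrac12\chi\,\partial_{xx}V+B\,\partial_xV+\mathcal N(t,\partial_xV)=0 .
\end{equation}

\emph{Step 1: the linear equation.} For $\gamma>0$, solve $\dot P=-\gamma B(t)P$ with $P(t_1)=(1,1)$. The vector $P(t)$ turns in a fixed direction with angular speed at least $c\gamma$. Fix $\gamma$ so large that it has made half a turn at some time $t_0<T$. Both coordinates of $P(t_0)$ are then negative. The function
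\[
V^0(t,x):=\exp\Big(\gamma x-\frac{\gamma^2}2\int_{t_1}^t\chi\Big)P(t)
\]
solves \eqref{eq:pde} without the term $\mathcal N$.

Take expectations under the recommended outcome, where $S$ is a Gaussian martingale with variance rate $\chi$. Let the matrix $\Lambda$ solve $\dd\Lambda=\chi^{-1}\Lambda B\,\dd S$, with $\Lambda_{t_1}$ the identity. It has moments of all orders. For $V\in C^{1,2}$ of at most exponential growth, together with its derivatives, Itô's formula gives
\begin{equation}\label{eq:rep}
V(t_1,0)=\E\big[\Lambda_{t_0}V(t_0,S_{t_0})\big]-\E\int_{t_1}^{t_0}\Lambda_t\big(\partial_tV+\tfrac12\chi\,\partial_{xx}V+B\,\partial_xV\big)(t,S_t)\,\dd t .
\end{equation}
In particular $\E[\Lambda_{t_0}V^0(t_0,S_{t_0})]=(1,1)$. Multiply $V^0(t_0,\cdot)$ by a wide smooth cutoff. By dominated convergence, we obtain a smooth, compactly supported $\Psi$ with $\Psi_1,\Psi_2\le0$ such that both coordinates of $\E[\Lambda_{t_0}\Psi(S_{t_0})]$ are positive.

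\emph{Step 2: the nonlinear equation.} We solve \eqref{eq:pde} on $[t_1,t_0]$ with terminal value $\lambda\Psi$, for small $\lambda>0$. Let $H_{t,r}$ be convolution with the centred Gaussian law of variance $\int_t^r\chi$. It satisfies $\|H_{t,r}\varphi\|_{C^3}\le C(r-t)^{-1/2}\|\varphi\|_{C^2}$. Consider the map
\[
V\longmapsto\lambda H_{t,t_0}\Psi+\int_t^{t_0}H_{t,r}\big[B\,\partial_xV+\mathcal N(r,\partial_xV)\big](r,\cdot)\,\dd r
\]
on $C([t_1,t_0];C^3_0(\R;\R^2))$, with the norm $\sup_te^{-\ell(t_0-t)}\|V(t)\|_{C^3}$. For large $\ell$, the term containing $B$ has operator norm at most $\frac14$. The quadratic term is $\frac14$-Lipschitz on a small ball. So for small $\lambda$ there is a fixed point $V^\lambda$ of norm $O(\lambda)$. Its source term is continuous with values in $C_0^2$, so it is a classical solution. By \eqref{eq:rep},
\[
V^\lambda(t_1,0)=\lambda\,\E\big[\Lambda_{t_0}\Psi(S_{t_0})\big]+O(\lambda^2),
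\]
and both coordinates are positive for small $\lambda$.

\emph{Step 3: the equilibrium.} Define $Y,\zeta$ from $V^\lambda$ on $[t_1,t_0]$, and put $Y=V^\lambda(t_1,0)$ and $\zeta=0$ before $t_1$. Condition (b) of Proposition~\ref{prop:agree} holds. We have $Y_{t_0}=\lambda\Psi(S_{t_0})\le0$, $|Y|\le C\lambda$ and $K_i(t)\ge K_i(t_0)>0$. So (a) holds for small $\lambda$. Propositions~\ref{prop:agree} and~\ref{prop:pays} complete the proof. \hfill$\Box$

\subsection{Collusion at long horizons}\label{app:long}

We prove Theorem~\ref{thm:long}. Put $s:=T-t$. Then $w=sk$, and the second-best rates depend only on $s$. By \eqref{eq:m}, $m_j\ge cs^2$ for some $c>0$. Proposition~\ref{prop:rates} and \eqref{eq:huber} give, for $s\ge1$,
\begin{equation}\label{eq:asym}
a^*=s\bar a+O(1),\quad \theta=s\bar\theta+O(1),\quad z=O(s),\quad u^*=O(1/s),\quad F_j(m_j)=O(s).
\end{equation}
Hence $\CEsb=\frac{T^3}3\Sigma+O(T^2)$ and $K_i(t)=\frac{s^3}3\bar\kappa_i+O(s^2)$.

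Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. As $r\to\infty$, $\bar f(r\mathbf e_i)/r^2\to-\frac{q_i}2\mathbf e_i$. So the set $\overline{\rm conv}\,\bar f(\R^2)$ is stable under lowering either coordinate. It contains $0$, and $\bar\kappa_i>0$, so $v^0:=-\bar\kappa/2$ is an interior point of $\Vc$. Since $\bar f_i(r\bar\vartheta)=r\bar\theta_i^2+O(r^2)$ as $r\to0$, some interior points have two positive coordinates.

\medskip

\noindent\textbf{Proof of (i).} Choose $\rho>0$ such that $\Vc$ contains the closed $3\rho$-neighbourhood of the segment $[v^0,v]$. We shall keep $3Y/s^3$ in a disc of radius $\rho$, whose centre moves slowly from $v$ to $v^0$.

\emph{Step 1: incentives in each direction.} Let $J(P_1,P_2):=(-P_2,P_1)$ and
\[
A(P,L):=\Gc^{-1}\big((JP)_1L_1,\ (JP)_2L_2\big).
\]
We claim that for each unit vector $\mathbf n$,
\[
\sup_{L\in\R^2}\ \mathbf n\cdot\bar f\big(A(\rho\mathbf n,L)\big)\ \ge\ \sup_{v'\in\Vc}\ \mathbf n\cdot v' .
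\]
If no coordinate of $\mathbf n$ vanishes, $A(\rho\mathbf n,\cdot)$ is onto and the claim is clear. If $\mathbf n=\pm\mathbf e_i$, its range is the best-reply line $(\Gc A)_i=0$. As in \eqref{eq:minmax}, $\bar f_i$ takes every value in $[-\bar\kappa_i,\infty)$ on that line, which proves the claim.

By compactness, finitely many open arcs cover the circle $\{|P|=\rho\}$, each with a vector $L$ such that
\begin{equation}\label{eq:out}
\mathbf n\cdot\bar f\big(A(\rho\mathbf n,L)\big)>\mathbf n\cdot v'+2\rho\qquad\text{for all $\rho\mathbf n$ in the arc and all }v'\in[v^0,v].
\end{equation}
Choose $d>0$ such that each subset of the circle of diameter at most $2d$ lies in one of the arcs.

\emph{Step 2: the dynamics.} Let $s_0$ be large, to be fixed below independently of $T$, and put $t_0:=T-s_0$. Since $\int^\infty\dd s/s=\infty$, there is a $C^1$ curve $\mathbf c:[s_0,\infty)\to[v^0,v]$ with $\mathbf c(s_0)=v^0$, $|s\,\mathbf c'(s)|\le\rho$, and $\mathbf c(s)=v$ for all $s$ beyond some $s_1$. Let $T\ge s_1$. We seek
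\[
Y=\frac{s^3}3\big(\mathbf c(s)+P\big),\qquad \zeta^{in}=s\,(JP)_iL_n,\qquad P_{t=0}=0,\qquad |P|\le\rho .
\]
Then $\hat\alpha=sA$ with $A=A(P,L)$. Equation \eqref{eq:Y} becomes $\dd P=JP\,\dd\varphi+\mathcal D\,\dd t$, where
\[
\dd\varphi:=\frac3{s^2}\,L\cdot\dd\bar X,\qquad
\mathcal D:=\frac3s\Big[\mathbf c+P+\frac s3\mathbf c'-(L\cdot A)JP+\frac{\psi-f(sA)}{s^2}\Big].
\]

We define $P$ on every path, in stages. At the start of a stage, take the first arc that contains all points of the circle within distance $d$ of the current $P$, and use its vector $L$. The stage ends when $P$ has moved by $d$. During the stage, $\varphi$ starts from $0$ and is defined by integration by parts. We set $P=e^{\varphi J}\tilde P$, where $\tilde P$ solves the ordinary differential equation
\[
\frac{\dd\tilde P}{\dd t}=e^{-\varphi J}\big(\mathcal D+\tfrac12\chi P\big),\qquad \chi:=9s^{-4}|L|^2_{u^*}.
\]
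Its right side is continuous in $t$ and locally Lipschitz in $\tilde P$. Before $\tau$ we have $\dd\langle\varphi\rangle=\chi\,\dd t$. Since $J^2=-{\rm Id}$, Itô's formula gives the required dynamics from any history.

\emph{Step 3: the disc is invariant.} On every path, $|P|^2=|\tilde P|^2$ is $C^1$ during a stage. By \eqref{eq:asym}, $s^{-2}(\psi-f(sA))=-\bar f(A)+O(1/s)$, uniformly over the disc and the finitely many $L$. At a boundary point $P=\rho\mathbf n$, the current $L$ satisfies \eqref{eq:out}. Since $P\cdot JP=0$,
\[
\frac12\frac{\dd}{\dd t}|P|^2=\frac{3\rho}s\Big[\mathbf n\cdot\big(\mathbf c-\bar f(A)\big)+\rho+\frac s3\,\mathbf n\cdot\mathbf c'+O(1/s)\Big]
\le\frac{3\rho}s\Big[-\frac{2\rho}3+O(1/s)\Big].
\]
This is negative for $s\ge s_0$ if $s_0$ is large, so $P$ never leaves the disc. The displacement of $P$ in a stage is at most a constant times the sum of the length of the stage and the oscillation of $\bar X$ over it. As $\bar X$ is uniformly continuous, each path has finitely many stages. So $Y$ and $\zeta$ are defined everywhere, bounded and progressively measurable.

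\emph{Step 4: the constraints.} By the choice of $\rho$, we have $\mathbf c_i+P_i\ge-\bar\kappa_i+2\rho$. For large $s_0$, this gives $Y^i_t\ge-K_i(t)+\rho s_0^3/3$. Also $3\rho\le\bar\kappa_i/2$, so $Y^i_{t_0}\le0$. Proposition~\ref{prop:agree} gives a perfect equilibrium with rents $Y_0=\frac{T^3}3v$.

\medskip

\noindent\textbf{Proof of (ii).} Let $\vartheta:=(\theta_2,\theta_1)$, so that $f_1+f_2=\vartheta\cdot\alpha-\frac12\alpha\cdot G\alpha$. Define $x\ge0$ and $\Gamma_T$ by
\[
\frac{T^3}3x^2=\frac12\,\E\int_0^T\alpha\cdot G\alpha\,\dd t,\qquad
\frac{T^3}3\Gamma_T=\frac12\int_0^T\vartheta\cdot G^{-1}\vartheta\,\dd t .
\]
By \eqref{eq:asym}, $\Gamma_T=\Gamma+O(1/T)$. By \eqref{eq:HP} and $\phi_n\ge0$,
\[
\frac{\eta_1}2|z_1|^2_u+\frac{\eta_2}2|z_2|^2_u\le\frac12\sum_nm_nu^n\le\sum_n\big(r_n+F_n(m_n)\big).
\]
A certainty equivalent is at most the mean. So \eqref{eq:payoff} and the Cauchy--Schwarz inequality give $\bar v\le2x\sqrt{\Gamma_T}-x^2+O(1/T)$, that is,
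\[
\big(x-\sqrt{\Gamma_T}\,\big)^2\le\Gamma-\bar v+O(1/T).
\]
This proves the first claim. If $0\le\bar v\le\Gamma$, it also shows that $x$ is bounded and that $x\ge\sqrt\Gamma-\sqrt{\Gamma-\bar v}-O(T^{-1/2})$. By \eqref{eq:foc},
\[
w\cdot a-g(a)=w\cdot a^*-g(a^*)+\alpha\cdot\Gc\mu-\tfrac12\alpha\cdot G\alpha ,
\]
and $\E\int_0^T|\alpha\cdot\Gc\mu|\,\dd t=O(T^2)$. Taking means in \eqref{eq:total} therefore gives
\[
\CEP+\frac{T^3}3\bar v\le\frac{T^3}3\big(\Sigma-x^2\big)+O(T^2),
\]
which proves the second claim.

\medskip

\noindent\textbf{Proof of (iii).} The convex set $\Vc$ is the closure of its interior. So it suffices to show that $\bar f_i(A)\ge-\bar\kappa_i$ at the maximiser $A=G^{-1}\bar\vartheta$. From $q_iA_i+\eps A_j=\bar\theta_j$ we get
\[
\bar f_i(A)=\Big(\bar\theta_i+\frac\eps{2q_i}\bar\theta_j\Big)A_j-\frac{\bar\theta_j^2}{2q_i}.
\]
The numbers $\bar\theta_1,\bar\theta_2$ have opposite signs, so $A_j=(q_i\bar\theta_i-\eps\bar\theta_j)/\Qm$ has the sign of $\bar\theta_i$. Next, $q_i\bar a_i+\eps\bar a_j=k_i$ has the sign of $\bar a_i$, so $q_i|\bar a_i|>\eps|\bar a_j|$. When $\eta_1=\eta_2$, this means $q_i|\bar\theta_i|>\eps|\bar\theta_j|$. The first term above is then positive, and $\bar\theta_j^2/(2q_i)<\bar\kappa_i/4$. \hfill$\Box$

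\begin{thebibliography}{99}\small

\bibitem[Abreu(1988)]{Abreu} Abreu, D. (1988). On the theory of infinitely repeated games with discounting. \emph{Econometrica} 56, 383--396.

\bibitem[Aïd, Kemper and Touzi(2023)]{AKT} Aïd, R., Kemper, A. and Touzi, N. (2023). A principal-agent model for optimal incentives in renewable investments. arXiv:2302.12167, revised version.

\bibitem[Aïd, Possamaï and Touzi(2022)]{APT} Aïd, R., Possamaï, D. and Touzi, N. (2022). Optimal electricity demand response contracting with responsiveness incentives. \emph{Mathematics of Operations Research} 47, 2112--2137.

\bibitem[Benoît and Krishna(1985)]{BK} Benoît, J.-P. and Krishna, V. (1985). Finitely repeated games. \emph{Econometrica} 53, 905--922.

\bibitem[Bergin and MacLeod(1993)]{BM} Bergin, J. and MacLeod, W.~B. (1993). Continuous time repeated games. \emph{International Economic Review} 34, 21--37.

\bibitem[Bernard and Frei(2016)]{BF} Bernard, B. and Frei, C. (2016). The folk theorem with imperfect public information in continuous time. \emph{Theoretical Economics} 11, 411--453.

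\bibitem[Che and Yoo(2001)]{CY} Che, Y.-K. and Yoo, S.-W. (2001). Optimal incentives for teams. \emph{American Economic Review} 91, 525--541.

\bibitem[Chiusolo and Hubert(2024)]{CH} Chiusolo, A. and Hubert, E. (2024). A new approach to principal--agent problems with volatility control. arXiv:2407.09471.

\bibitem[Chiusolo et~al.(2026)]{CHPT} Chiusolo, A., Hubert, E., Possamaï, D. and Touzi, N. (2026). Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039.

\bibitem[Cvitani\'c et~al.(2018)]{CPT} Cvitani\'c, J., Possamaï, D. and Touzi, N. (2018). Dynamic programming approach to principal--agent problems. \emph{Finance and Stochastics} 22, 1--37.

\bibitem[Élie and Possamaï(2019)]{EP} Élie, R. and Possamaï, D. (2019). Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization} 57, 1157--1188.

\bibitem[Fudenberg et~al.(1994)]{FLM} Fudenberg, D., Levine, D. and Maskin, E. (1994). The folk theorem with imperfect public information. \emph{Econometrica} 62, 997--1039.

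\bibitem[Holmström and Milgrom(1990)]{HM} Holmström, B. and Milgrom, P. (1990). Regulating trade among agents. \emph{Journal of Institutional and Theoretical Economics} 146, 85--105.

\bibitem[Hörner and Renault(2023)]{HR} Hörner, J. and Renault, J. (2023). A folk theorem for finitely repeated games with public monitoring. TSE Working Paper 1473.

\bibitem[Hubert(2023)]{Hubert} Hubert, E. (2023). Continuous-time incentives in hierarchies. \emph{Finance and Stochastics} 27, 605--661.

\bibitem[Jackson(1992)]{Jackson} Jackson, M.~O. (1992). Implementation in undominated strategies: a look at bounded mechanisms. \emph{Review of Economic Studies} 59, 757--775.

\bibitem[Karandikar(1995)]{Karandikar} Karandikar, R.~L. (1995). On pathwise stochastic integration. \emph{Stochastic Processes and their Applications} 57, 11--18.

\bibitem[Ma(1988)]{Ma} Ma, C.-T. (1988). Unique implementation of incentive contracts with many agents. \emph{Review of Economic Studies} 55, 555--572.

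\bibitem[Mookherjee(1984)]{Mookherjee} Mookherjee, D. (1984). Optimal incentive schemes with many agents. \emph{Review of Economic Studies} 51, 433--446.

\bibitem[Qiao and Zhang(2024)]{QZ} Qiao, B. and Zhang, J. (2024). Set values of dynamic nonzero sum games and set valued Hamiltonians. arXiv:2408.09047.

\bibitem[Sannikov(2007)]{Sannikov} Sannikov, Y. (2007). Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75, 1285--1329.

\bibitem[Simon and Stinchcombe(1989)]{SS} Simon, L.~K. and Stinchcombe, M.~B. (1989). Extensive form games in continuous time: pure strategies. \emph{Econometrica} 57, 1171--1214.

\end{thebibliography}

\end{document}
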